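\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,parskip}
\usepackage[hidelinks]{hyperref}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{No Power Formulas Needed: A Short Proof of Dominance for Pairwise Experiments with Independent Attrition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attrition splits a pairwise experiment into complete pairs and singletons. He\ss{} and Schmidt (2026) show that, under independent attrition, a randomization test that weights the two groups by their precision has at least the asymptotic power of both the paired and the two-sample \(t\)-test. They derive a power function for each procedure and then compare the formulas. We give a shorter proof that computes no power function. One central limit theorem and a one-line identity for the randomization \(p\)-value reduce every test to a centrally symmetric region of the plane. One Neyman--Pearson inequality then shows that the weighted test has the best such region of its level. The proof is self-contained, covers the full parameter range of the original result, and needs only finite variances. The same argument applies when the weights are estimated.
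\end{abstract}

\section{Introduction}\label{sec:introduction}

Randomizing treatment within matched pairs is an efficient way to run an experiment (Bai 2022), but attrition leaves some units without a partner. The paired \(t\)-test makes no use of these singletons, and the two-sample \(t\)-test makes no use of the matching. He\ss{} and Schmidt (2026), henceforth HS, propose randomization inference (RI) based on a precision-weighted average of the complete-pair and singleton estimators. Their main result, Proposition 7, is that this test dominates both \(t\)-tests in asymptotic power, at every attrition rate and matching quality.

The proof in HS rests on four power calculations (their Propositions 1--4). These involve a normal approximation for each estimator, a variance minimization, and an inflation factor for the two-sample standard error. A separate comparison follows for each \(t\)-test. The calculations also need the permutation critical value to converge, a step that HS state in one sentence together with an appeal to contiguity.\footnote{Finite variances do not imply contiguity. If untreated outcomes are integers and the effect lies in \((0,1)\), the laws of the data under the null and the alternative are mutually singular. Our proof works directly under the alternative and confirms the conclusion of HS.}

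Our proof starts from the observation that the power of the competing tests need not be known. In large samples, each test rejects when the vector formed by the two component estimators falls in some region of the plane. All that matters about a competitor is that its region is symmetric about the origin and has null probability at most \(\alpha\). The best region of this kind can be read off a Gaussian likelihood ratio, and it is the region of the weighted test.

We draw on classical tools. Hoeffding (1952) introduced the device of evaluating a statistic at two independent permutations; see also Chung and Romano (2013). Closest to our limit theorem is the argument of Kim and Kim (2026) for two-sample tests under local alternatives. They condition on the assignments and use the overlap between assignments to control both the drift and the correlation of the permuted statistics. We do the same for pairs and singletons together. We also carry the observed statistic along with its two replicates, as B\"ucher and Kojadinovic (2019) do for the bootstrap. This lets us apply Hoeffding's second-moment computation to the \(p\)-value itself, so that permutation quantiles never appear. Our last step is the Neyman--Pearson argument (Lehmann and Romano 2005, Theorem 3.2.1) in its familiar form for symmetric tests; see Paindaveine (2024) for that optimality criterion. We prove what we use from these sources.\footnote{The weighted procedure also has predecessors. Tests for incomplete paired data go back to Lin and Stivers (1974) and Ekbohm (1976). Kapelner and Krieger (2014) combine matched pairs and unmatched subjects by inverse-variance weights in sequential experiments. Amro and Pauly (2017) permute pairs and singletons separately, and obtain their limit theory from separate permutation central limit theorems for the two groups.}

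Our contribution is to reduce the dominance result to three short steps. First, a single application of the Lindeberg--Feller theorem handles all the estimators, under both the actual assignment and the permuted ones. Second, identity \eqref{eq:pvalue} turns the randomization test into a \(z\)-test. Third, inequality \eqref{eq:np} handles all the competitors at once. The same steps cover estimated weights, for which HS use a separate expansion and finite fourth moments.

Section \ref{sec:setting} gives the model, the tests, and their limit regions. Section \ref{sec:results} states the dominance result and matches it to the formulation in HS. Section \ref{sec:conclusion} concludes. The proofs are in the appendix.

\section{Setting}\label{sec:setting}

\subsection{Model and Data Generating Process}

We use the model of HS. There are \(n\) pairs. Their untreated outcomes \((Y_{i,1}(0),Y_{i,2}(0))\) are i.i.d.\ draws from an exchangeable distribution \(F\), with marginal mean \(\mu\), marginal variance \(\sigma^2\in(0,\infty)\), and correlation \(r\in[0,1)\). A fair coin selects the treated unit of each pair, and treatment adds a constant \(\tau\) to the outcome. We write \(Y_{i,g}\) for the realized outcomes.

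Attrition occurs at rate \(q\in(0,1)\), independently of outcomes and assignment. As in HS (Appendix A.3), we condition on which units are observed and on the counts. There are \(m\) complete pairs, \(k\) treated singletons and \(k\) control singletons, where
\[
m/n\to(1-q)^2,\qquad k/n\to q(1-q).
\]

Let \(G_1\) index the \(N_1=m\) complete pairs and \(G_2\) the \(N_2=2k\) singletons. In a singleton pair, call the surviving member unit 1. Set \(S_i=1\) if unit 1 of pair \(i\) is treated and \(S_i=-1\) otherwise. The assignment \(S\) is then independent of the untreated outcomes and uniform on
\[
\cS=\Big\{s\in\{-1,1\}^{G_1\cup G_2}:\ \sum_{i\in G_2}s_i=0\Big\}.
\]
As in HS, \emph{asymptotic power} is the limiting rejection probability along \(\tau=\tau_n=h/\sqrt n\), for fixed \(h\in\mathbb R\).

\subsection{Considered Inference Methods}

Holding the realized outcomes fixed, each labeling \(s\in\cS\) gives two component estimators and their weighted averages:
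\begin{gather*}
\hat\tau_{\text{pair}}(s)=\frac1m\sum_{i\in G_1}s_i(Y_{i,1}-Y_{i,2}),\qquad
\hat\tau_{\text{single}}(s)=\frac1k\sum_{i\in G_2}s_iY_{i,1},\\
\hat\tau_w(s)=w\,\hat\tau_{\text{pair}}(s)+(1-w)\,\hat\tau_{\text{single}}(s).
\end{gather*}
Let \(\hat\sigma_{WP}^2(s)\) be the sample variance of the \(m\) treated-minus-control differences. Let \(\hat\sigma_T^2(s)\) and \(\hat\sigma_C^2(s)\) be the sample variances of the observed outcomes in the two arms. An omitted argument means \(s=S\). All tests are two-sided at level \(\alpha\in(0,1)\), and \(z=\Phi^{-1}(1-\alpha/2)\), where \(\Phi\) is the standard normal distribution function.

\textbf{Paired \(t\)-test.} This test compares \(\sqrt m\,|\hat\tau_{\text{pair}}|/\hat\sigma_{WP}\) with a Student critical value, which tends to \(z\).

\textbf{Two-sample \(t\)-test.} The difference in means over all observed units is \(\hat\tau_{m/(m+k)}\). The test divides its absolute value by \(\{(\hat\sigma_T^2+\hat\sigma_C^2)/(m+k)\}^{1/2}\) and again uses a critical value tending to \(z\).

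\textbf{Randomization inference with weight \(w\).} With \(U(s)=\sqrt n\,|\hat\tau_w(s)|\), this test rejects when
\[
\hat p=\frac{1}{|\cS|}\sum_{s\in\cS}\one\{U(s)\ge U(S)\}\le\alpha .
\]
The choice \(w=m/(m+k)\) is RI with the difference in means.

\textbf{Optimally weighted RI.} The \emph{oracle} test of HS uses the weight
\[
w^*=\frac{v_2}{v_1+v_2}=\frac{1-q}{1-qr},\qquad\text{where}\quad
v_1=\frac{2\sigma^2(1-r)}{(1-q)^2},\quad v_2=\frac{2\sigma^2}{q(1-q)}.
\]
The \emph{feasible} test replaces \(q\) by \(1-(m+k)/n\) and \(r\) by \(\hat r(s)=1-\hat\sigma_{WP}^2(s)/(2\hat\sigma_C^2(s))\), recomputed for every labeling. We set \(\hat r(s)=0\) if the denominator vanishes.

\subsection{Asymptotic power as a Gaussian probability}

Write
\[
T(s)=\sqrt n\,\big(\hat\tau_{\text{pair}}(s),\hat\tau_{\text{single}}(s)\big),\qquad
P_h=N\big((h,h),\operatorname{diag}(v_1,v_2)\big).
\]

\textbf{Lemma (Three assignments).} Let \(S^0=S\), and let \(S^1,S^2\) be uniform on \(\cS\), independent of each other and of the experiment. Along \(\tau_n=h/\sqrt n\),
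\[
\big(T(S^0),T(S^1),T(S^2)\big)\xrightarrow{d}P_h\otimes P_0\otimes P_0 .
\]

\emph{Proof.} See Appendix \ref{proof:lemma}.

Say that a test has \emph{limit region} \(B\subseteq\mathbb R^2\) if its asymptotic power is \(P_h(B)\) for every \(h\). Let \(L_w(x)=wx_1+(1-w)x_2\), which has variance \(v(w)=w^2v_1+(1-w)^2v_2\) under \(P_h\). Define
\[
B_w=\Big\{x:|L_w(x)|>z\sqrt{v(w)}\Big\},\qquad
B_{\text{diff}}=\Big\{x:|L_{1-q}(x)|>z\sqrt{2\sigma^2/(1-q)}\Big\}.
\]
By construction, \(P_0(B_w)=\alpha\).

\textbf{Proposition 1 (Limit regions).} The paired \(t\)-test has limit region \(B_1\), the two-sample \(t\)-test has \(B_{\text{diff}}\), and RI with the difference in means has \(B_{1-q}\). Oracle and feasible optimally weighted RI both have limit region \(B_{w^*}\).

\emph{Proof.} See Appendix \ref{proof:regions}.

\section{Results and Discussion}\label{sec:results}

\subsection{Optimally weighted RI has the best symmetric region}

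\textbf{Proposition 2 (Dominance of optimally weighted RI).} Let \(q\in(0,1)\), \(r\in[0,1)\), \(\sigma^2\in(0,\infty)\) and \(h\in\mathbb R\). Every Borel set \(B\subseteq\mathbb R^2\) with \(B=-B\) and \(P_0(B)\le\alpha\) satisfies
\[
P_h(B)\le P_h(B_{w^*}).
\]
In particular, optimally weighted RI, oracle or feasible, has at least the asymptotic power of the paired \(t\)-test, the two-sample \(t\)-test, and RI with the difference in means. For \(h\ne0\), the gain over the paired \(t\)-test is always strict, and the gain over the other two is strict exactly when \(r>0\).

\emph{Proof.} See Appendix \ref{proof:dominance}.

\textbf{Remark (The statement for every \(n\)).} HS state their Proposition 7 for every \(n\), as an inequality between their asymptotic power formulas evaluated at \((n,\tau)\). This is Proposition 2 with \(h=\tau\sqrt n\). Indeed,
\[
P_h(|L_w|>c)=\Phi\Big(\frac{h-c}{\sqrt{v(w)}}\Big)+\Phi\Big(\frac{-h-c}{\sqrt{v(w)}}\Big),
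\]
and their \(\text{SE}^2_{\text{pair}}\), \(\text{SE}^2_\tau\) and \(\text{SE}^2_{\text{oracle}}\) are \(v(1)/n\), \(v(1-q)/n\) and \(v(w^*)/n\). So the formulas in their Propositions 1--4 are, in order, \(P_h(B_1)\), \(P_h(B_{\text{diff}})\), \(P_h(B_{1-q})\) and \(P_h(B_{w^*})\).\footnote{The inequality cannot hold for exact rejection probabilities at every \(n\). With \(n=8\) and \(q=1/2\), there are \(24\) labelings, and \(s\) ties with \(-s\) in the oracle test. Hence \(\hat p\ge1/12\) and the \(5\%\) test never rejects, whereas the paired \(t\)-test rejects with positive probability for Gaussian \(F\).}

\subsection{The gain does not come at the cost of size}

Finite-sample validity (HS, Proposition 6) plays no part in our proof, but the standard argument is short enough to recall. Under the sharp null, given the outcomes and the attrition pattern, \(U\) is a fixed function on \(\cS\), whether or not the weights are estimated. If some assignments lead to rejection, choose one of them with the smallest \(U\). Its \(p\)-value counts all of them, so they number at most \(\alpha|\cS|\). Since \(S\) is conditionally uniform, the test rejects with probability at most \(\alpha\).

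\section{Conclusion and discussion}\label{sec:conclusion}

The dominance theorem of HS holds because, in the limit, their test is the likelihood ratio test of no effect against an equal mixture of the effects \(h\) and \(-h\), based on the two component estimators. The \(t\)-tests are two of the many symmetric tests based on the same estimators. A further competitor can therefore be compared without a new power calculation. For example, running both \(t\)-tests at level \(\alpha/2\) and rejecting if either does gives a symmetric limit region of null probability at most \(\alpha\), so this procedure is dominated as well.

The optimality is confined to tests that asymptotically depend on the data through these two estimators. It says nothing about procedures, such as rank tests, that exploit other features of a non-Gaussian \(F\). Like the original theorem, it assumes constant effects and independent attrition.

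\section*{References}
\begingroup
\setlength{\leftskip}{1.5em}\setlength{\parindent}{-1.5em}

Amro, Lubna, and Markus Pauly. 2017. ``Permuting Incomplete Paired Data: A Novel Exact and Asymptotic Correct Randomization Test.'' \emph{Journal of Statistical Computation and Simulation} 87 (6): 1148--59.

Bai, Yuehao. 2022. ``Optimality of Matched-Pair Designs in Randomized Controlled Trials.'' \emph{American Economic Review} 112 (12): 3911--40.

B\"ucher, Axel, and Ivan Kojadinovic. 2019. ``A Note on Conditional Versus Joint Unconditional Weak Convergence in Bootstrap Consistency Results.'' \emph{Journal of Theoretical Probability} 32: 1145--65.

Chung, EunYi, and Joseph P. Romano. 2013. ``Exact and Asymptotically Robust Permutation Tests.'' \emph{Annals of Statistics} 41 (2): 484--507.

Ekbohm, Gunnar. 1976. ``On Comparing Means in the Paired Case with Incomplete Data on Both Responses.'' \emph{Biometrika} 63 (2): 299--304.

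He\ss, Simon, and Patrick W. Schmidt. 2026. ``Don't Drop the Singletons: Efficient Inference for Pairwise Experiments with Independent Attrition.'' arXiv:2608.18973.

Hoeffding, Wassily. 1952. ``The Large-Sample Power of Tests Based on Permutations of Observations.'' \emph{Annals of Mathematical Statistics} 23 (2): 169--92.

Kapelner, Adam, and Abba Krieger. 2014. ``Matching On-the-Fly: Sequential Allocation with Higher Power and Efficiency.'' \emph{Biometrics} 70 (2): 378--88.

Kim, Yongmin, and Ilmun Kim. 2026. ``When Do Generalized Permutation Tests Achieve Optimal Power? A Dispersion Characterization.'' arXiv:2606.00578.

Lehmann, Erich L., and Joseph P. Romano. 2005. \emph{Testing Statistical Hypotheses}. 3rd ed. Springer.

Lin, Pi-Erh, and Lawrence E. Stivers. 1974. ``On Difference of Means with Incomplete Data.'' \emph{Biometrika} 61 (2): 325--34.

Paindaveine, Davy. 2024. ``On UMPS Hypothesis Testing.'' \emph{Annals of the Institute of Statistical Mathematics} 76.

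van der Vaart, Aad W. 1998. \emph{Asymptotic Statistics}. Cambridge University Press.

\endgroup

\appendix
\section{Appendix: Proofs}

Besides the law of large numbers and basic properties of convergence in distribution, we use only the Lindeberg--Feller theorem (van der Vaart 1998, Proposition 2.27), which reads as follows. For each \(n\), let the \(\xi_{n,i}\) be finitely many independent centered random vectors in \(\mathbb R^d\). If \(\sum_i\Cov(\xi_{n,i})\to\Sigma\) and \(\sum_iE[\|\xi_{n,i}\|^2\one\{\|\xi_{n,i}\|>\varepsilon\}]\to0\) for every \(\varepsilon>0\), then \(\sum_i\xi_{n,i}\xrightarrow{d}N(0,\Sigma)\).

\subsection{Proof of Lemma (Three assignments)}\label{proof:lemma}

Let \(X_i=Y_{i,1}(0)-Y_{i,2}(0)\) for \(i\in G_1\), and \(X_i=2(Y_{i,1}(0)-\mu)\) for \(i\in G_2\). These variables are independent, centered, and identically distributed within each group, and \(n\Var(X_i)/N_j\to v_j\) for \(i\in G_j\). The singleton signs sum to zero, so constants cancel and
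\begin{equation}\label{eq:linear}
T_j(s)=\frac{\sqrt n}{N_j}\sum_{i\in G_j}s_iX_i+h\,\rho_j(s,S),
\qquad\text{where}\quad \rho_j(s,s')=\frac1{N_j}\sum_{i\in G_j}s_is_i'.
\end{equation}

\textbf{Step 1: Independent assignments are nearly orthogonal.} For \(i\ne l\), the mean \(E[S_iS_l]\) is \(0\) within \(G_1\) and \(-1/(N_2-1)\) within \(G_2\). Hence, for \(a\ne b\),
\[
E\big[\rho_j(S^a,S^b)^2\big]=\frac1{N_j^2}\sum_{i,l\in G_j}\big(E[S_iS_l]\big)^2\le\frac1{N_j-1}.
\]
With probability tending to one, all these overlaps are therefore at most \(n^{-1/4}\) in absolute value.

\textbf{Step 2: Condition on the assignments.} Fix any sequence of triples \((s^0,s^1,s^2)\) with overlaps this small. By \eqref{eq:linear}, the two groups are conditionally independent, and
\[
E\,T_j(s^a)=h\,\rho_j(s^a,s^0)\to h\one\{a=0\},\qquad
\Cov\big(T_j(s^a),T_j(s^b)\big)=(v_j+o(1))\,\rho_j(s^a,s^b)\to v_j\one\{a=b\}.
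\]
Pair \(i\) contributes a centered vector in \(\mathbb R^6\) of norm at most \(C|X_i|/\sqrt n\), for a constant \(C\). The Lindeberg sum is thus at most \(C^2\max_iE[X_i^2\one\{C|X_i|>\varepsilon\sqrt n\}]\). This tends to zero because the \(X_i\) follow just two fixed laws, both with finite variance. So the conditional law converges to \(P_h\otimes P_0\otimes P_0\). The sequence was arbitrary, so the conditional expectation of any bounded continuous function converges uniformly over such triples. Averaging over the triples and using Step 1 proves the lemma. \(\square\)

\subsection{Proof of Proposition 1 (Limit regions)}\label{proof:regions}

\textbf{Step 1: Sample variances and the \(t\)-tests.} Under each labeling \(S^a\), we have \(\hat\sigma_{WP}^2\to2\sigma^2(1-r)\) and \(\hat\sigma_T^2,\hat\sigma_C^2\to\sigma^2\) in probability. For the untreated outcomes this is the law of large numbers given \(S^a\), since \(F\) is exchangeable and an arm contains at most one unit per pair. Treatment moves each entry by at most \(|\tau_n|\), and hence each sample standard deviation by at most \(\sqrt2\,|\tau_n|\to0\).

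By the Lemma and Slutsky's theorem, the two \(t\)-tests therefore have limit regions \(B_1\) and \(B_{\text{diff}}\). Also, the feasible weight tends to \(w^*\) in probability under each \(S^a\).

\textbf{Step 2: The randomization tests.} Consider any of the three RI tests, and let \(w\) be the limit of its weight. Put \(U_a=U(S^a)\). By the Lemma and Slutsky's theorem, \((U_0,U_1,U_2)\xrightarrow{d}(Z_0,Z_1,Z_2)\) with independent coordinates. Here \(Z_0\) has the law of \(|L_w|\) under \(P_h\), while \(Z_1\) and \(Z_2\) have survival function \(\Psi(t)=2\Phi(-t/\sqrt{v(w)})\) for \(t\ge0\).

Given the data, the events \(\{U_1\ge U_0\}\) and \(\{U_2\ge U_0\}\) are independent, and each has probability \(\hat p\). Therefore
\begin{equation}\label{eq:pvalue}
E\big[(\hat p-\Psi(U_0))^2\big]
=E\Big[\big(\one\{U_1\ge U_0\}-\Psi(U_0)\big)\big(\one\{U_2\ge U_0\}-\Psi(U_0)\big)\Big].
\end{equation}
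The integrand on the right is bounded and continuous away from ties, which have probability zero in the limit. So the right side converges to the same expression in \(Z_0,Z_1,Z_2\). That expression is zero, because given \(Z_0\) its two factors are independent and centered. Hence \(\hat p\xrightarrow{d}\Psi(Z_0)\). This limit has no atoms, so
\[
\Pr(\hat p\le\alpha)\to\Pr\big(Z_0\ge z\sqrt{v(w)}\big)=P_h(B_w).\qquad\square
\]

\subsection{Proof of Proposition 2 (Dominance of optimally weighted RI)}\label{proof:dominance}

\textbf{Step 1: The inequality.} Write \(B^*=B_{w^*}\) and \(I=1/v_1+1/v_2\). Since \(x_1/v_1+x_2/v_2=IL_{w^*}(x)\), the density of \(P_h\) with respect to \(P_0\) is \(\exp\{hIL_{w^*}(x)-h^2I/2\}\). Its even part is
\[
g(x)=e^{-h^2I/2}\cosh\big(hIL_{w^*}(x)\big).
\]
As \(P_0\) is symmetric, \(P_h(B)=\int_Bg\,dP_0\) whenever \(B=-B\). Let \(\kappa>0\) be the value of \(g\) on the boundary of \(B^*\). Then \(g\ge\kappa\) on \(B^*\) and \(g\le\kappa\) elsewhere, so
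\begin{equation}\label{eq:np}
P_h(B^*)-P_h(B)=\int(\one_{B^*}-\one_B)(g-\kappa)\,dP_0+\kappa\big(\alpha-P_0(B)\big)\ge0 .
\end{equation}
If \(h\ne0\), then \(g\ne\kappa\) almost everywhere, and the inequality is strict unless \(B\) and \(B^*\) differ by a null set.

\textbf{Step 2: The competitors.} The regions \(B_1\) and \(B_{1-q}\) are symmetric and have null probability \(\alpha\). The region \(B_{\text{diff}}\) is symmetric and lies inside \(B_{1-q}\), because
\[
v(1-q)=\frac{2\sigma^2}{1-q}-2\sigma^2r\le\frac{2\sigma^2}{1-q}.
\]
So \eqref{eq:np} applies to all three regions, and Proposition 1 gives dominance.

For strictness, note that if \(w\ne w^*\), then \(B_w\) and \(B^*\) are complements of non-parallel strips and differ by a set of positive area. We always have \(w^*\ne1\), and we have \(w^*\ne1-q\) when \(r>0\). When \(r=0\), the regions \(B_{\text{diff}}\), \(B_{1-q}\) and \(B^*\) coincide. \(\square\)

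\end{document}
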